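# THE LEAST LOGARITHMIC LOSS AT ALMOST EVERY PARAMETER FOR SCRAMBLING MARKOV DECISION PROCESSES WITH SEVERAL OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

We consider countable Markov decision processes which depend smoothly on an unknown finite-dimensional parameter and satisfy a scrambling type condition and a tightness condition. Optimal actions need not be unique. At almost every parameter, every policy loses at least $(c+o(1))\log n$ in $n$ stages, where $c$ is the value of a deterministic control problem for the Fisher information. If strongly consistent estimates exist under all policies, a single policy attains $c$ almost surely at almost every parameter whose optimal regimes all have non-singular information. An example shows that policies with convergent information per stage can all be worse by an arbitrarily large factor.

## 1. INTRODUCTION

When a decision process contains an unknown parameter $\vartheta$, an action influences both the reward and what is learnt. The method of estimation and control [10, 12] disregards the second effect, and so does non-stationary value iteration [4]. Hübner [9] proved that, given multi-step span contraction and consistent estimates, both methods have maximal average reward, however the maximizing actions are selected. But the average reward conceals every loss of order $o(n)$. It does not tell how much must be lost by not knowing $\vartheta$, or whether these methods lose more.

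Exact logarithmic losses are known for self-tuning regulators [8, 11]. For prediction there are lower bounds at almost every parameter [13, 14]. Graves and Lai [7] determined the logarithmic price of experimenting with non-optimal control laws. The loss studied here is present even if no such experiments are needed. Logarithmic upper bounds under stability and curvature conditions are given in [2], and recent results for linear systems in [15, 17].

In experiment design for control [6, 16] the basic quantity is $\frac12\operatorname{tr}(HJ^{-1})$, where $J$ is the Fisher information and $H$ the curvature of the loss. This suggests the constant when a single policy is optimal. In the model of [9], however, many policies may be optimal, each with its own pair $(J,H)$. One would then expect the best constant to belong to the best mixture of them. This is false. A policy may collect information which is useless to itself but valuable to another one, so the order in which they are used matters.

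We show that the correct constant is the least long-run average of
$$\tfrac12\operatorname{tr}\big(H(s)Y(s)^{-1}\big),\qquad\text{where } Y'(s)=J(s)-Y(s),$$
and $(J(s),H(s))$ ranges over the mixtures of optimal policies. Here $s=\log n$, and $Y$ is the information per stage. Under the smoothness, tightness and scrambling assumptions of Section 2, this is a lower bound at almost every parameter (Theorem 1). With consistent estimates and non-singular information it is attained, again at almost every parameter, by estimation and control with suitably chosen estimates and maximizers (Theorem 2). Theorem 3 gives the exact order of the largest possible gap between this constant and that of the best mixture.

The lower bound uses the known device of passing from a Bayesian mixture to almost every parameter (cf. [1, 13]). I am not aware of earlier work containing the above control problem or showing that efficient policies may have to oscillate for ever.

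## 2. NOTATIONS AND ASSUMPTIONS

As in [9], let $I$ be a countable state space, $A(i)$ arbitrary non-empty action sets, $K=\{(i,a):a\in A(i)\}$, $p^\eta_{ij}(a)$ the transition probabilities and $r^\eta_i(a)$ the rewards. The parameter $\eta$ ranges over an open set $\Theta\subset\mathbb R^d$. Its true value is $\vartheta$, and "almost every $\vartheta$" refers to Lebesgue measure.

Policies $\pi$ are deterministic and may depend on the history. The states are $X_0=i_0,X_1,\dots$, the state-action pairs $Z_0,Z_1,\dots$, and their law is $P^\vartheta_\pi$. A policy produces only countably many finite histories, so the selections made below are measurable. A *rule* is a map $f$ with $f(i)\in A(i)$. For bounded $u$ put
$$\mathbf P^\eta u(i,a)=\sum_jp^\eta_{ij}(a)u(j),\qquad \mathbf L^\eta u=r^\eta+\mathbf P^\eta u,\qquad \mathbf U^\eta u(i)=\sup_a\mathbf L^\eta u(i,a).$$
We write $\|u\|=\sup|u|$ and $\operatorname{sp}u=\sup u-\inf u$. Symmetric matrices are ordered by $\preceq$, and $C$ denotes varying constants. The assumptions are as follows.

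**(D)** (Differentiability): $p^\eta_{ij}(a)=q_{ij}(a)\exp\ell^\eta_{ij}(a)$ with probability vectors $q_{i\cdot}(a)$. The functions $r^\eta_i(a)$ and $\ell^\eta_{ij}(a)$ are $C^3$ in $\eta$. On compact subsets of $\Theta$, they and their derivatives up to order three are bounded uniformly in $(i,a,j)$.

**(T)** (Tightness): For each $i$ the family $\{q_{i\cdot}(a):a\in A(i)\}$ is tight.

**(ST)** (Scrambling type condition, [5, 9]): Each $\eta$ has $\nu\in\mathbb N$ and $\varrho>0$ such that the $\nu$-step transition probabilities of any two $\nu$-stage policies $\pi,\pi'$ satisfy $\sum_l\min[p^\eta_{il}(\pi),p^\eta_{jl}(\pi')]\ge\varrho$ for all $i\ne j$.

**(E)** (Estimates, [9]): There are estimates $\tilde\vartheta_t$ with $\tilde\vartheta_t\to\vartheta$ $P^\vartheta_\pi$-a.s. for all $\vartheta$ and $\pi$.

Condition (T) is automatic if $I$ is finite, or if $A(i)$ is compact and $q_{ij}$ is continuous. We assume (D), (T), (ST) throughout.

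**Lemma 1.** Let $\eta$ range over a compact ball in $\Theta$.

(a) There are $C$ and $\alpha<1$ with $\operatorname{sp}((\mathbf U^\eta)^mu-(\mathbf U^\eta)^mv)\le C\alpha^m\operatorname{sp}(u-v)$. The equation $\mathbf U^\eta w^\eta=w^\eta+k(\eta)$, $w^\eta(i_0)=0$, has a unique bounded solution, and
$$\operatorname{sp}(u-w^\eta)\le C\operatorname{sp}(\mathbf U^\eta u-u),\qquad \inf(\mathbf U^\eta u-u)\le k(\eta)\le\sup(\mathbf U^\eta u-u).$$
The same constants serve for all bounded rewards and all smaller action sets. Every rule $f$ has a unique invariant law $\mu^\eta_f$ and a gain $k_f(\eta)$.

(b) The maps $k$, $w^\eta$ (in $\ell^\infty$), $\mu_f^\eta$ (in $\ell^1$), $k_f$, $\nabla k_f$, $\nabla^2k_f$ are bounded and Lipschitz in $\eta$, uniformly in $f$.

*Proof.* By (D), condition (ST) at one point holds nearby with $\varrho/2$. It implies $\nu$-step span contraction with factor $1-\varrho$, and a single step never increases the span of a difference ([5], Th. 5; [9], Lemma 1). Compactness gives the first inequality. The rest of (a) follows from Banach's theorem, summation over $m$ and monotonicity.

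For $k$ and $w^\eta$ in (b), apply (a) with $u=0$ and with $u=w^\zeta$. For a rule $f$, the operator $(w,k)\mapsto w+k-\mathbf P^\eta_fw$, restricted to $w(i_0)=0$, has a uniformly bounded inverse by (a). By (D) it has bounded Lipschitz derivatives up to order two in $\eta$. Hence so has its inverse. □

Following Mandl [12] we use the discrepancy and the *loss*
$$\varphi^\eta(i,a)=w^\eta(i)+k(\eta)-\mathbf L^\eta w^\eta(i,a)\ge0,\qquad R_n=\sum_{t<n}\varphi^\vartheta(Z_t).$$
The shortfall $nk(\vartheta)-\sum_{t<n}r^\vartheta(Z_t)$ equals $R_n$ plus a martingale plus a bounded term. So $ER_n$ is the expected regret up to $O(1)$.

Put $\varepsilon^\eta(f)=\sup_i\varphi^\eta(i,f(i))$. For a function $b$ on $K$ write $\mu_f^\eta b=\sum_i\mu_f^\eta(i)b(i,f(i))$. Then $k(\eta)-k_f(\eta)=\mu^\eta_f\varphi^\eta$, and therefore $k=\sup_fk_f$. The Fisher information is
$$J^\eta(i,a)=\sum_jp^\eta_{ij}(a)\nabla\ell^\eta_{ij}(a)\nabla\ell^\eta_{ij}(a)^{\mathsf T},\qquad J_f(\eta)=\mu_f^\eta J^\eta,\qquad M_n=\sum_{t<n}J^\vartheta(Z_t).$$
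Let $\mathcal D(\eta)$ be the set of all limits of $(J_{f_N}(\eta),-\nabla^2k_{f_N}(\eta))$ along rules with $\varepsilon^\eta(f_N)\to0$. By Lemma 1(b) it is non-empty and compact, and $\mathcal D$ has a closed graph.

**Definition.** A parameter $\vartheta$ is *regular* if

1. $k$ has a second order Taylor expansion at $\vartheta$, with symmetric matrix $\nabla^2k(\vartheta)$;
2. every function $\eta\mapsto w^\eta(i)$ is differentiable at $\vartheta$;
3. for each $\delta>0$ and all $\zeta$ sufficiently near $\vartheta$ there is an $\eta$ with $|\eta-\zeta|\le\delta|\zeta-\vartheta|$ such that every point of $\mathcal D(\vartheta)$ is within $\delta$ of $\mathcal D(\eta)$.

For regular $\vartheta$ the elements $(J,H)$ of $\mathcal E(\vartheta)=\mathcal D(\vartheta)+(0,\nabla^2k(\vartheta))$ are the *optimal regimes*. Their convex hull is $\mathcal C(\vartheta)$. We call $\vartheta$ *informative* if it is regular and every optimal regime has non-singular $J$.

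For an optimal rule $f$, the matrix $H$ is thus the Hessian of $k-k_f$, the loss per stage from retaining $f$ when the parameter moves.

**Lemma 2.** Almost every $\vartheta$ is regular, and $H\succeq0$ on $\mathcal C(\vartheta)$.

*Proof.* We use the theorems of Alexandrov, Rademacher and Lebesgue (see [3]). Convex functions have second order expansions almost everywhere, Lipschitz functions are differentiable almost everywhere, and almost every point of a measurable set is a density point of it.

Locally $k+C|\eta|^2=\sup_f(k_f+C|\eta|^2)$ is convex and $w^\eta(i)$ is Lipschitz. This gives 1 and 2. For each closed rational ball $V$ of matrix pairs, the set $\{\eta:\mathcal D(\eta)\cap V\ne\emptyset\}$ is closed in $\Theta$. Almost every $\vartheta$ is a density point of all those sets which contain it. Cover $\mathcal D(\vartheta)$ by finitely many such balls which meet it and have diameter at most $\delta$. The intersection of the corresponding sets has density one at $\vartheta$, which gives 3.

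Finally, $k-k_{f_N}$ is non-negative and tends to zero at $\vartheta$. Its symmetric second differences at $\vartheta$ are therefore non-negative in the limit, so $H\succeq0$. □

A *plan* is a measurable function $\gamma(s)=(J(s),H(s))$ on an interval. A *trajectory* of it is a positive definite solution of $Y'=J-Y$, and the *cost* is $\int\frac12\operatorname{tr}(HY^{-1})\,ds$.

**Lemma 3.** Suppose two plans $\gamma,\tilde\gamma$ on the same interval, their trajectories $Y,\tilde Y$, and $Y^{-1},\tilde Y^{-1}$ are bounded by $\beta$. Then $\int|Y-\tilde Y|$ and the difference of the costs are at most $C_\beta(1+\int|\gamma-\tilde\gamma|)$.

*Proof.* With initial time $0$, integrate the inequality
$$|Y-\tilde Y|(s)\le2\beta e^{-s}+\int_0^se^{x-s}|J-\tilde J|(x)\,dx.$$
The cost integrand is Lipschitz in $(H,Y)$ on the range considered. □

Let $\mathcal C$ be a compact convex set of pairs with $J\succ0$ and $H\succeq0$. Let $V(T)$ be the infimum of the costs of $\mathcal C$-valued plans on $[0,T]$ with $Y(0)=\mathrm{Id}$. Lemma 3 gives $|V(T+T')-V(T)-V(T')|\le C$, so we may define
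$$c(\mathcal C)=\lim_{T\to\infty}\frac{V(T)}T,\qquad c_0(\mathcal C)=\min_{(J,H)\in\mathcal C}\tfrac12\operatorname{tr}(HJ^{-1}).$$
If some $J$ is singular, take the monotone limits, possibly infinite, of these numbers for $\mathcal C_\epsilon=\mathcal C+(\epsilon\,\mathrm{Id},0)$ as $\epsilon\downarrow0$. In the non-singular case these limits agree with the definition, by Lemma 3. We write $c(\vartheta)$ and $c_0(\vartheta)$ for the values at $\mathcal C(\vartheta)$.

**Theorem 1.** Assume (D), (T), (ST). For every policy $\pi$ and almost every $\vartheta$, we have $P^\vartheta_\pi$-a.s.

(a) $\liminf_nR_n/\log n\ge c(\vartheta)$;

(b) $\liminf_nR_n/\log n\ge c_0(\vartheta)$ on the event that $M_n/n$ converges.

By Fatou's lemma, (a) also holds for $ER_n$.

**Theorem 2.** Assume (D), (T), (ST), (E). There are estimates $\hat\vartheta_t$ and a policy $\pi^*$, neither depending on $\vartheta$, such that the following holds for every informative $\vartheta$.

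(a) Under $\pi^*$, $\limsup_nR_n/\log n\le c(\vartheta)$ a.s.

(b) Put $\vartheta_t=\hat\vartheta_{j^4}$ for $j^4\le t<(j+1)^4$, and $u_{t+1}=\mathbf U^{\vartheta_t}u_t$ with $u_0$ bounded. Any policy which uses $\varepsilon_t$-maximizers of $\mathbf L^{\vartheta_t}u_t$, with $\sum\varepsilon_t<\infty$, has $R_n=O(\log n)$ a.s. If there is only one optimal regime $(J,H)$, it satisfies the bound in (a), and $c(\vartheta)=\frac12\operatorname{tr}(HJ^{-1})$.

Together, the theorems give $R_n/\log n\to c(\vartheta)$ a.s. under $\pi^*$ at almost every informative $\vartheta$.

**Theorem 3.** (a) Let $\vartheta$ be informative, and let $J'\preceq\kappa J$ for any two information matrices occurring in $\mathcal C(\vartheta)$. Then
$$c(\vartheta)\le c_0(\vartheta)\le(1+\log\kappa)\,c(\vartheta).$$
If $d=1$, then $c(\vartheta)=c_0(\vartheta)$.

(b) For each $d\ge2$ there is a model with $2d$ states satisfying (D), (T), (ST), (E) in which every regular $\vartheta$ is informative, $\log\kappa\le2d$, and
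$$c_0(\vartheta)\ge\frac d{2e}\,c(\vartheta)>0.$$

So in these models, for $d\ge6$, a policy can be efficient almost everywhere only if $M_n/n$ diverges a.s. at almost every parameter.

## 3. LOCAL EXPANSION AND AVERAGES

Fix a regular $\vartheta$ and omit it from the notation. For a vector martingale $S$ with $S_0=0$ put $\sigma(t)=1+t^{-1/2}\max_{s\le t}|S_s|$.

**Lemma 4.** If the increments of $S$ have uniformly bounded conditional eighth moments, then $\sum_{m\le N}\sigma(2^m)^4=O(N)$ a.s. In particular $\sigma(t)=O(\log^{1/4}t)$ and $S_t=o(t^{2/3})$.

*Proof.* Let $\zeta_0=|S_1|$ and $\zeta_m=2^{-m/2}\max_{2^{m-1}\le t\le2^m}|S_t-S_{2^{m-1}}|$. By Burkholder's inequality, $\zeta_m^8$ has bounded conditional mean at time $2^{m-1}$. The martingale strong law gives $\sum_{m\le N}\zeta_m^4=O(N)$. Now apply Jensen's inequality to $\sigma(2^m)\le1+\sum_{l\le m}2^{-(m-l)/2}\zeta_l$. For $2^{m-1}\le t\le2^m$ we have $\sigma(t)\le\sqrt2\,\sigma(2^m)$. □

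**Lemma 5.** Let $g_N\ge0$ be uniformly bounded functions on $I$ tending pointwise to zero. Fix $\eta$ and put $\bar{\mathbf P}g(i)=\sup_a\mathbf P^\eta g(i,a)$. Then $\|\bar{\mathbf P}^mg_N\|\to0$ as $m,N\to\infty$, and $\sup_f\mu^\eta_fg_N\to0$.

*Proof.* By (T) and induction, $\bar{\mathbf P}^mg_N\to0$ pointwise for fixed $m$. Lemma 1(a) with reward zero gives $\|\bar{\mathbf P}^mg_N\|\le\bar{\mathbf P}^mg_N(i_0)+C\alpha^m$. The left side is non-increasing in $m$ and bounds $\mu_f^\eta g_N$. □

For small $x$ and large $N$ put
$$v^x=w^{\vartheta+x}-w-x^{\mathsf T}\nabla w,\qquad g_N(i)=\sup_{0<|x|\le1/N}|v^x(i)|/|x|.$$
The gradient $\nabla w$ is bounded, and these $g_N$ satisfy the hypothesis of Lemma 5. Insert $w^{\vartheta+x}=w+x^{\mathsf T}\nabla w+v^x$ into the definition of $\varphi^{\vartheta+x}$, and expand all terms not containing $v^x$. We obtain bounded functions $G(z)$, $H(z)$ such that, uniformly in $z=(i,a)$,
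$$\varphi^{\vartheta+x}(z)=\varphi(z)+x^{\mathsf T}G(z)+\tfrac12x^{\mathsf T}H(z)x+v^x(i)-\mathbf P^{\vartheta+x}v^x(z)+o(|x|^2).\tag{1}$$
By (D) we also have
$$|(\mathbf P^{\vartheta+x}-\mathbf P)v^x|\le C|x|^2\,\mathbf Pg_N\qquad(|x|\le1/N).\tag{2}$$
Write $\gamma(z)=(J(z),H(z))$.

**Lemma 6.** If $\varepsilon(f_N)\to0$, then $\mu_{f_N}\gamma-(J_{f_N},\nabla^2k-\nabla^2k_{f_N})\to0$.

*Proof.* The first components agree by definition. For fixed $i$, (1) and (T) give $0\le\varphi(i,a)+x^{\mathsf T}G(i,a)+o(|x|)$ uniformly in $a$. Hence $G(i,f_N(i))\to0$, and Lemma 5 gives $\mu_{f_N}^{\vartheta+x}G\to0$ for fixed $x$.

Integrate (1) with respect to $\mu_{f_N}^{\vartheta+x}$. The terms with $v^x$ cancel, and Lemma 1(b) yields
$$\limsup_N\big|(k-k_{f_N})(\vartheta+x)-\tfrac12x^{\mathsf T}(\mu_{f_N}H)x\big|=o(|x|^2).$$
Compare the second difference over $-x,0,x$ with the Taylor expansion of $k-k_{f_N}$, which is uniform in $N$. □

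**Lemma 7.** Under any policy the following holds a.s. for all sequences of time intervals $[s,t)$ with $t\to\infty$ and $t-s\ge t^{2/3}$.

(a) For each $N$, the averages of $\mathbf Pg_N(Z_l)$ over $l\in[s,t)$ have upper limit at most $\sup_f\mu_fg_N$.

(b) If $R_t-R_s=o(t-s)$, the distance from the average of $\gamma(Z_l)$ over $[s,t)$ to $\mathcal C$ tends to zero.

*Proof.* For bounded $y$ the averages of $y(X_l)-\mathbf Py(Z_l)$ tend to zero by Lemma 4. Part (a) thus follows from the optimality equation for the reward $\mathbf Pg_N$, whose optimal gain is $\sup_f\mu_fg_N$.

For (b) let $\lambda$ be a linear functional and $b(z)=\lambda(\gamma(z))$. Solve the optimality equation for the reward $b-N\varphi$:
$$\sup_a\,[b-N\varphi+\mathbf Py_N]=y_N+k_N.\tag{3}$$
Since $\inf_a\varphi(i,a)=0$, Lemma 1(a) with $u=0$ bounds $y_N$ and $k_N$ independently of $N$. A $1/N$-maximizer $f_N$ in (3) therefore has $\varepsilon(f_N)\le C/N$ and $k_N\le\mu_{f_N}b+1/N$. By Lemma 6, $\limsup k_N\le\max_{\mathcal C}\lambda$.

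Averaging $b\le k_N+N\varphi+y_N-\mathbf Py_N$ shows that every limit point $\bar\gamma$ of the averages has $\lambda(\bar\gamma)\le k_N$ for all $N$. Thus $\lambda(\bar\gamma)\le\max_{\mathcal C}\lambda$ for a countable dense set of $\lambda$, which means $\bar\gamma\in\mathcal C$. □

Given integers $1=t_1<t_2<\dots$, *block* $j$ is $[t_j,t_{j+1})$. Let $n_j$ be its length and $\bar\gamma_j=(\bar J_j,\bar H_j)$ the average of $\gamma(Z_t)$ over it. The *realized plan* equals $\bar\gamma_j$ on $[\log t_j,\log t_{j+1})$. Since $(e^sY)'=e^sJ$, the corresponding solution with $Y(0)=M_1$ satisfies
$$Y(\log t_j)=M_{t_j}/t_j.\tag{4}$$

## 4. PROOF OF THEOREM 1

The idea is to replace the loss in a block by its posterior mean, and then to use that this loss is nearly a non-negative quadratic function of the parameter.

Fix $\pi$ and rational $\epsilon,\tau\in(0,1)$, and use the blocks given by $t_{j+1}=\lceil e^\tau t_j\rceil$. With each transition we record an independent signal with law $N(\sqrt\epsilon\,\eta,\mathrm{Id})$. The policy does not see the signals, so the law of $(R_n)$ is unchanged. In this section $\Lambda_t(\eta)$ is the log-likelihood of the first $t$ transitions and signals. For $\beta\in\mathbb N$ put
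$$\Phi_j(\eta)=\sum_{t_j\le t<t_{j+1}}\varphi^\eta(Z_t),\qquad F_j=\min(\beta,\Phi_j).$$

**Step 1: the exceptional set.** Let $B\subset\Theta$ be a closed rational ball. Let $\Pi_j$ be the posterior at time $t_{j+1}$ for the uniform prior on $B$. Under the Bayesian mixture, $(\Pi_{j+l+1}F_j-\Pi_{j+l}F_j)_j$ is a bounded martingale difference sequence for each $l\ge0$. Hence, almost surely under the mixture,
$$\sum_{j\le m}(\Pi_{j+l}F_j-\Pi_jF_j)=o(m)\qquad\text{for all }l,\beta.\tag{5}$$
By Fubini's theorem, (5) holds $P^\vartheta_\pi$-a.s. for almost every $\vartheta\in B$. Fix a regular $\vartheta$ outside the countably many null sets arising from $\epsilon,\tau,B$.

**Step 2: the posterior.** Let $\sigma$ belong to the martingale $S_t=\nabla\Lambda_t(\vartheta)$. By Lemma 4, $\sum_{j\le m}\sigma(t_j)^4=O(m)$. By (D) and the strong law,
$$-t^{-1}\nabla^2\Lambda_t(\eta)=M_t/t+\epsilon\,\mathrm{Id}+o(1)+O(|\eta-\vartheta|).$$
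Choose $B$ with $\vartheta$ in its interior, so small that this matrix is eventually $\succeq\frac\epsilon2\mathrm{Id}$ on $B$.

Consider times along which $S_t/\sqrt t\to\xi$ and $M_t/t+\epsilon\,\mathrm{Id}\to Y$. In the variable $y=\sqrt t(\eta-\vartheta)$, the likelihood ratio tends to $\exp(y^{\mathsf T}\xi-\frac12y^{\mathsf T}Yy)$. On $B$ it is dominated by $\exp(C|y|-\epsilon|y|^2/4)$. So the posterior of $y$ converges in total variation to $N(Y^{-1}\xi,Y^{-1})$.

**Step 3: the block loss.** Put $A_j=n_j\bar H_j/t_{j+1}$ and
$$Q_j(y)=\Phi_j(\vartheta)+t_{j+1}^{-1/2}\sum_{t_j\le t<t_{j+1}}y^{\mathsf T}G(Z_t)+\tfrac12y^{\mathsf T}A_jy,\qquad e_j(y)=\Phi_j(\vartheta+t_{j+1}^{-1/2}y)-Q_j(y).$$
Let $|y|\le b$, $x=t_{j+1}^{-1/2}y$ and $N=\lfloor t_{j+1}^{1/2}/b\rfloor$. By (1) and (2), $e_j(y)$ consists of three parts:

- a uniform $o(1)$;
- the sum over the block of the martingale differences $v^x(X_{t+1})-\mathbf Pv^x(Z_t)$;
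- a term bounded by $C|x|^2\sum_t\mathbf Pg_N(Z_t)$.

Given the history at $t_j$, the second moment of the second part and the absolute mean of the third are at most $Cb^2t_{j+1}^{-1}\sum_{m=1}^{n_j}\|\bar{\mathbf P}^mg_N\|$. This tends to zero by Lemma 5. By the martingale strong law, $\min(1,\int_{|y|\le b}|e_j|\,dy)$ therefore tends to zero in Cesàro mean, a.s. for every integer $b$. Hence there is a random set $\mathcal J$ of indices, of density one, along which $e_j\to0$ in $L^1_{\rm loc}$.

From now on fix a sample path. Take a sequence in $\mathcal J$ along which $\Phi_j(\vartheta)$ is bounded. Since $Q_j+e_j\ge0$ and $A_j$ is bounded, the linear parts of $Q_j$ are bounded too. So along a subsequence $Q_j$ tends to a polynomial $Q\ge0$, and $F_j$, as a function of $y$, tends to $\min(\beta,Q)$ in $L^1_{\rm loc}$. Non-negativity implies $|\nabla Q|^2\le CQ$, and thus
$$Q(y)\le\big(\sqrt{Q(0)}+C|y|\big)^2.\tag{6}$$

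**Step 4: comparison.** Write $Y_j=M_{t_{j+1}}/t_{j+1}+\epsilon\,\mathrm{Id}$, and let $\delta>0$. We need two claims. In proving each of them we may pass to subsequences as in Steps 2 and 3.

(A) *Given $\beta_0$, there is a $\beta$ such that $\Pi_jF_j\ge\frac12\operatorname{tr}(A_jY_j^{-1})-\delta$ for all large $j\in\mathcal J$ with $\Phi_j(\vartheta)\le\beta_0$ and $\sigma(t_{j+1})\le\beta_0$.*

Indeed, let $A_j\to A$. The limiting normal law gives $Q$ the mean
$$Q(Y^{-1}\xi)+\tfrac12\operatorname{tr}(AY^{-1})\ge\tfrac12\operatorname{tr}(AY^{-1}).$$
We have $Q(0)\le\beta_0$, $|\xi|\le\beta_0$ and $Y\succeq\epsilon\,\mathrm{Id}$. By (6), truncation at a sufficiently large $\beta$ changes the mean by less than $\delta$, uniformly over all such limits.

(B) *Given $\beta,\beta_1$, there is an $l$ such that $\Pi_{j+l}F_j\le F_j(\vartheta)+\delta$ for all large $j\in\mathcal J$ with $\sigma(t_{j+l+1})\le\beta_1$.*

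This is trivial if $\Phi_j(\vartheta)\ge\beta$. Otherwise $F_j(\vartheta)\to Q(0)\le\beta$. In the variable $y=t_{j+1}^{1/2}(\eta-\vartheta)$, the law $\Pi_{j+l}$ tends to a normal law with second moment at most $e^{-l\tau}(\beta_1^2/\epsilon^2+d/\epsilon)$. So (6) proves the claim for large $l$.

Now choose $\beta_0\ge1/\delta$ so that $\{j:\sigma(t_j)>\beta_0\}$ has upper density less than $\delta$, and take $\beta$ from (A). Choose $\beta_1$ so that $\{j:\sigma(t_j)>\beta_1\}$ has upper density less than $\delta/\beta$, and take $l$ from (B). Put $n=t_{m+1}$. At most $\delta R_n$ indices $j\le m$ have $\Phi_j(\vartheta)>\beta_0$. For large $m$, (B), (5) and (A) give in turn
$$\begin{aligned}R_n\ge\sum_{j\le m}F_j(\vartheta)&\ge\sum_{j\le m}\Pi_{j+l}F_j-3\delta m\ \ge\ \sum_{j\le m}\Pi_jF_j-4\delta m\\&\ge\sum_{j\le m}\tfrac12\operatorname{tr}(A_jY_j^{-1})-C_\epsilon\delta(m+R_n).\end{aligned}\tag{7}$$

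**Step 5: conclusion.** By monotonicity, $\liminf R_n/\log n=\liminf R_{t_{m+1}}/(m\tau)$. Assume this is finite, and let $m$ run through a sequence attaining it. Since $\delta$ is arbitrary, the last term of (7) may be replaced by $o(m)$.

Only $o(m)$ indices $j\le m$ have $\Phi_j(\vartheta)>\sqrt{n_j}$. Hence Lemma 7(b) gives
$$\sum_{j\le m}\operatorname{dist}(\bar\gamma_j,\mathcal C)=o(m).\tag{8}$$
Add $(\epsilon\,\mathrm{Id},0)$ to the realized plan. By (4), $Y_j$ is the value of its trajectory at $\log t_{j+1}$. Since $n_j/t_{j+1}\to1-e^{-\tau}$, its cost differs from the last sum in (7) by at most $C_\epsilon\tau^2m+o(m)$. By (8) and Lemma 3 this cost is at least $m\tau\,c(\mathcal C_\epsilon)-o(m)$. Therefore
$$\liminf R_n/\log n\ge c(\mathcal C_\epsilon)-C_\epsilon\tau.$$
Let first $\tau$ and then $\epsilon$ tend to zero. This proves (a).

If $M_n/n$ converges, then $Y_j-\bar J_j-\epsilon\,\mathrm{Id}\to0$. By (8) the last sum in (7) is then at least $m(1-e^{-\tau})c_0(\mathcal C_\epsilon)-o(m)$, which proves (b). □

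## 5. PROOF OF THEOREM 2

Now $\Lambda_t$ is the log-likelihood of the transitions alone, and $\sigma$ belongs to $S_t=\nabla\Lambda_t(\vartheta)$. We begin by improving the estimates of (E).

**Lemma 8.** There are estimates $\hat\vartheta_t$, strongly consistent under all policies, with the following property. If $\vartheta$ is informative, then a.s. on the event $R_n=o(n)$ the matrices $M_t/t$ are eventually uniformly positive definite, and
$$\hat\vartheta_t-\vartheta=M_t^{-1}S_t+o(\sigma(t)/\sqrt t).$$

*Proof.* Among the points with $|\nabla\Lambda_t|\le t^{2/3}$, let $\vartheta'_t$ be nearest to $\tilde\vartheta_t$ up to $1/t$. If there are none, put $\vartheta_t'=\tilde\vartheta_t$. Let $\hat\vartheta_t$ be a zero of $\nabla\Lambda_t$ within $t^{-1/4}$ of $\vartheta'_t$ if there is one, and $\vartheta'_t$ otherwise. By Lemma 4, $\vartheta$ is eventually a candidate for $\vartheta'_t$. So both sequences are consistent.

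If $R_n=o(n)$, the assertion on $M_t/t$ follows from Lemma 7(b). Since $-\nabla^2\Lambda_t(\eta)=M_t+o(t)+O(t|\eta-\vartheta|)$, the functions $\Lambda_t/t$ are eventually uniformly strongly concave on a fixed ball around $\vartheta$. Thus $\vartheta'_t-\vartheta=O(t^{-1/3})$, and $\nabla\Lambda_t$ has exactly one zero in this ball, at distance $O(|S_t|/t)$ from $\vartheta$. This zero is $\hat\vartheta_t$ for large $t$, and $S_t=(M_t+o(t))(\hat\vartheta_t-\vartheta)$. □

We use the blocks $t_j=j^4$ and group them into *phases* $[T_m,T_{m+1})$ with $T_m=2^{4m^2}$. Put $\omega_j=n_j/t_j$ and $\sigma_j=\sigma(t_j)$. Below, sums over $j$ extend over the blocks before time $n=T_m$. It suffices to consider these $n$, because $\log T_{m+1}/\log T_m\to1$. Lemma 4 gives
$$\sum\omega_j\sigma_j^4=O(\log n).\tag{9}$$

**Lemma 9.** Let $\vartheta$ be informative, and let $\eta_j$ be known at time $t_j$. Suppose that a.s. $\eta_j\to\vartheta$ and

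(i) $\sum_{j=1}^\infty\sum_{t_j\le t<t_{j+1}}\varphi^{\eta_j}(Z_t)<\infty$;

(ii) $h_j:=\eta_j-\vartheta=M_{t_j}^{-1}S_{t_j}+o(\sigma_j/\sqrt{t_j})$.

Then $R_n=O(\log n)$ a.s. Suppose further that pairs $\hat\gamma_j=(\hat J_j,\hat H_j)$ with $\hat J_j\succeq0$ are known at the start of the phase containing block $j$, and that a.s.

(iii) $\operatorname{dist}(\hat\gamma_j,\mathcal C)\to0$ and $\bar\gamma_j-\hat\gamma_j=o(\sigma_j)$.

Let $\hat\gamma$ be the plan equal to $\hat\gamma_j$ on $[\log t_j,\log t_{j+1})$, and restart its trajectory $\hat Y$ at $\mathrm{Id}$ in each phase. Then a.s. $R_n$ is at most the cost of $\hat\gamma$ on $[0,\log n]$ plus $o(\log n)$.

*Proof.* By (i) and Lemma 1(b), $R_n=o(n)$. So $M_t/t$ is eventually uniformly positive definite, and $h_j=O(\sigma_j/\sqrt{t_j})$. In particular $\sum_1^\infty|h_j|<\infty$ and $\sum n_j|h_j|^2=O(\log n)$.

Fix $s\in(0,1)$ and $N$. Subtract $1+s$ times (1) at $x=h_j$ from (1) at $x=(1+s)h_j$. The linear terms cancel. From $\varphi^{\vartheta+(1+s)h_j}\ge0$ and (2) we get, for large $j$,
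$$s\varphi\le(1+s)\varphi^{\eta_j}+\tfrac12s(1+s)h_j^{\mathsf T}Hh_j+y_j-\mathbf Py_j+|h_j|^2\big(C\,\mathbf Pg_N+o(1)\big),$$
where $y_j=v^{(1+s)h_j}-(1+s)v^{h_j}$ and $\|y_j\|\le C|h_j|$.

Sum this along the process. The terms $y_j-\mathbf Py_j$ give summable boundary terms and a martingale with predictable variation $O(\log n)$, hence $o(\log n)$ in all. The last term is controlled by Lemma 7(a). Letting $N\to\infty$ (Lemma 5) and then $s\to0$, we obtain
$$R_n\le\tfrac12\sum n_jh_j^{\mathsf T}\bar H_jh_j+o(\log n)=O(\log n).\tag{10}$$

Now assume (iii). Put $Y_j=M_{t_j}/t_j$, $\hat Y_j=\hat Y(\log t_j)$ and $\Delta_j=|\bar\gamma_j-\hat\gamma_j|+|Y_j-\hat Y_j|$. The $\Delta_j$ are bounded. There are $O(\sqrt{\log n})$ phases, so (4), (9) and Lemma 3 give $\sum\omega_j\Delta_j=o(\log n)$. By the Cauchy–Schwarz inequality and (9), also $\sum\omega_j\sigma_j^2\Delta_j=o(\log n)$. With the bounded matrices $W_j=\hat Y_j^{-1}\hat H_j\hat Y_j^{-1}$, condition (ii) therefore turns (10) into
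$$R_n\le\tfrac12\sum\frac{\omega_j}{t_j}\operatorname{tr}\big(W_jS_{t_j}S_{t_j}^{\mathsf T}\big)+o(\log n).\tag{11}$$

The process $D_t=S_tS_t^{\mathsf T}-M_t$ is a martingale with increments $O(\sigma(t)\sqrt t)$. In a phase $[T,T')$ let $B_t$ be the sum of $\omega_jW_j/t_j$ over its blocks with $t_j>t$. Then $B_t=O(1/t)$ is known at time $T$, and
$$\sum_{T\le t_j<T'}\frac{\omega_j}{t_j}\operatorname{tr}(W_jD_{t_j})=\operatorname{tr}(B_{T-1}D_T)+\sum_{T\le t<T'}\operatorname{tr}\big(B_t(D_{t+1}-D_t)\big).$$
The first term is $O(\sigma(T)^2)$. Its sum over the phases is $O(\log^{3/4}n)$, by Lemma 4 and Cauchy–Schwarz. The remaining terms form a martingale transform with predictable variation $O(\sum_{t<n}\sigma(t)^2/t)=O(\log n)$, so their sum is $o(\log n)$.

We may thus replace $S_{t_j}S_{t_j}^{\mathsf T}$ in (11) by $t_jY_j$, and then $Y_j$ by $\hat Y_j$. What remains is $\frac12\sum\omega_j\operatorname{tr}(\hat H_j\hat Y_j^{-1})$. Since $\omega_j\sim\log(t_{j+1}/t_j)\to0$, this is the cost of $\hat\gamma$ up to $o(\log n)$. □

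**Construction of $\pi^*$.** The action at time $0$ is arbitrary. Let
$$\mathcal P_t=\{(\eta,f):\ \eta\in\Theta,\ |\eta-\hat\vartheta_t|\le t^{-1/4},\ \varepsilon^\eta(f)\le t^{-2}\}.$$
Let $\hat k''_t$ be the matrix of second difference quotients of $k$ at $\hat\vartheta_t$ with step $t^{-1/4}$, or zero if these are undefined. Put
$$\Gamma_t(\eta,f)=\big(J_f(\eta),\ \hat k''_t-\nabla^2k_f(\eta)\big),\qquad\mathcal E_t=\Gamma_t(\mathcal P_t).$$

At time $T_m$ consider the $\mathcal E_{T_m}$-valued plans on $[\log T_m,\log T_{m+1})$ which are constant on blocks, with trajectory starting at $\mathrm{Id}$. Choose one whose cost is within 1 of the infimum, or any one if the infimum is $-\infty$. Call its values $\hat\gamma_j$.

At time $t_j$ choose $(\eta_j,f_j)\in\mathcal P_{t_j}$ minimizing
$$\sqrt{t_j}\,|\eta-\hat\vartheta_{t_j}|+|\Gamma_{t_j}(\eta,f)-\hat\gamma_j|\tag{12}$$
up to $1/j$, and use $f_j$ throughout block $j$.

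**Proof of Theorem 2(a).** By construction $\eta_j\to\vartheta$ and (i) holds. Hence $R_n=o(n)$, and Lemma 8 gives $\hat\vartheta_t-\vartheta=o(t^{-1/4})$. It follows that $\hat k''_t\to\nabla^2k(\vartheta)$.

Also $\mathcal E_t\to\mathcal E(\vartheta)$ in Hausdorff distance. One inclusion holds because $\eta=\vartheta$ is eventually allowed in $\mathcal P_t$. The other follows from Lemma 1(b) and the definition of $\mathcal D$. In particular $\operatorname{dist}(\hat\gamma_j,\mathcal E(\vartheta))\to0$.

Property 3 of regular points, with $\zeta=\hat\vartheta_{t_j}$, now shows that for each $\delta>0$ the infimum of (12) is eventually at most $C\delta\sigma_j$. So (12) is $o(\sigma_j)$ at $(\eta_j,f_j)$. With Lemma 8 this gives (ii).

By Lemma 1(a), on the actions of $f_j$ we can write $\gamma-\mu_{f_j}\gamma=y-\mathbf Py$, with $y$ uniformly bounded and known at $t_j$. Lemma 4 then gives $\bar\gamma_j-\mu_{f_j}\gamma\to0$. By Lemmas 6 and 1(b), $\mu_{f_j}\gamma-\Gamma_{t_j}(\eta_j,f_j)\to0$. So (iii) holds as well.

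It remains to bound the planned cost. Fix $T$. Every $\mathcal C$-valued plan on $[0,T]$ is a weak\* limit of $\mathcal E(\vartheta)$-valued step functions. Under such convergence the trajectories converge uniformly, and therefore the costs converge. Hence some $\mathcal E(\vartheta)$-valued step function costs at most $V(T)+1$.

Repeat this step function periodically through phase $m$. By Lemma 3 each period costs at most $V(T)+C$. Move its jumps to block boundaries, and replace its values by nearby points of $\mathcal E_{T_m}$. The logarithmic lengths of the blocks tend to zero and those of the phases to infinity. So by Lemma 3 the resulting admissible plan has average cost at most $(V(T)+C)/T+o(1)$. Since $T$ is arbitrary, the chosen plans have average cost at most $c(\vartheta)+o(1)$. Lemma 9 completes the proof. □

**Proof of Theorem 2(b).** Put $\eta_j=\hat\vartheta_{t_j}$ and $b_j=\operatorname{sp}(u_{t_j}-w^{\eta_j})$. For large $j$ and $t$ in block $j$, Lemma 1 gives
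$$b_{j+1}\le\tfrac12b_j+C|\eta_{j+1}-\eta_j|,\qquad\varphi^{\eta_j}(Z_t)\le\varepsilon_t+\operatorname{sp}(u_t-w^{\eta_j})\le\varepsilon_t+C\alpha^{t-t_j}b_j.$$
Thus $b_j\to0$ (cf. [9], Lemma 4), and $\varphi^\vartheta(Z_t)\to0$. Lemma 8 gives (ii) and $\sum|\eta_j-\vartheta|<\infty$. Hence $\sum b_j<\infty$, which gives (i). By Lemma 9, $R_n=O(\log n)$.

If $\mathcal C=\{(J,H)\}$, then Lemma 7(b) gives (iii) with $\hat\gamma_j=(J,H)$. This constant plan has long-run average cost $\frac12\operatorname{tr}(HJ^{-1})=c(\vartheta)$. □

## 6. PROOF OF THEOREM 3

(a) Constant plans give $c\le c_0$. For the other bound, extend a $\mathcal C$-valued plan $\gamma$ to negative times by a constant in $\mathcal C$, and put
$$(Y(s),\tilde H(s))=\int_{-\infty}^se^{x-s}\gamma(x)\,dx\in\mathcal C.$$
Then $Y$ is a trajectory of $\gamma$, and $Y(s)\succeq\max(e^{x-s},1/\kappa)\,Y(x)$ for $x\le s$. Since $H\succeq0$,
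$$c_0\le\tfrac12\operatorname{tr}\big(\tilde H(s)Y(s)^{-1}\big)\le\int_{-\infty}^s\min(1,\kappa e^{x-s})\,\tfrac12\operatorname{tr}\big(H(x)Y(x)^{-1}\big)\,dx.$$
The kernel has integral $1+\log\kappa$. Integrating over $s\in[0,T]$ and using Lemma 3, we get $c_0T\le(1+\log\kappa)V(T)+O(1)$.

If $d=1$, then $H/(2Y)\ge c_0J/Y=c_0(1+(\log Y)')$. As $\log Y$ is bounded, $c\ge c_0$.

(b) Let $\Theta=(0,3)^d$, $I=\mathbb Z_d\times\{0,1\}$, $A(i)=\mathbb Z_d\times[0,3]$ and $\delta=e^{-d}/(2d)$. In every state the action $(l,b)$ has reward $-(b-\vartheta_{l-1})^2$. The first component of the next state equals $m$ with probability $(\mathbf 1_{\{m=l\}}+\delta)/(1+d\delta)$. Given $m$, the second component equals 1 with probability $\sin^2(\vartheta_m/2)$. Thus the choice $l$ mainly measures $\vartheta_l$, but requires knowledge of $\vartheta_{l-1}$.

Conditions (D), (T) and (ST), with $\nu=1$, are clear. Every coordinate is observed infinitely often under every policy, so relative frequencies give (E).

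We have $k=0$ and $w=0$, and one observation of a coordinate has information 1. By (1) and Lemma 6, $\mathcal C$ is the convex hull of the pairs
$$\Big(\frac{E_l+\delta\,\mathrm{Id}}{1+d\delta},\ 2E_{l-1}\Big),\qquad l\in\mathbb Z_d,$$
where $E_l$ is the projection on coordinate $l$. We may take $\kappa=1+1/\delta\le e^{2d}$. The factor $1+d\delta$ multiplies both $c$ and $c_0$, so we omit it.

Use $l=1,2,\dots$ cyclically, each for one unit of logarithmic time. At time $s\in[0,1]$ after a change to $l$, the diagonal entry $l-1$ of $Y$ is at least $(1-e^{-1})e^{-s}$. Hence
$$c\le\int_0^1\frac{e^s}{1-e^{-1}}\,ds=e.$$

A fixed mixture with weights $x_l$ costs $\sum_lx_l/y_{l-1}$, where $y_l=x_l+\delta$. Note that $x_l\ge y_l/2$ whenever $x_l\ge\delta$. If all $x_l\ge\delta$, the inequality of the means bounds the cost below by $d/2$.

Otherwise start from an index $m$ with $x_m\ge1/d$, and go down cyclically to the first $m'$ with $x_{m'}<\delta$. Using $t\ge\log t$, the terms $l=m'+1,\dots,m$ contribute at least
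$$\frac12\log\frac{y_m}{y_{m'}}\ge\frac12\log\frac1{2d\delta}=\frac d2.$$
So $c_0\ge d/2$, and $c>0$ by (a). □

**Remark.** The null set in Theorem 1 cannot be removed: a policy tailored to one value of $\vartheta$ has bounded loss at that value. Theorem 2 is an almost sure statement, and no upper bound for $ER_n$ is claimed, since (E) provides no rate. The policy $\pi^*$ uses approximate maximizers of $\mathbf L^{\eta_j}w^{\eta_j}$ for consistent estimates $\eta_j$, so it belongs to the class treated in [9]. The computational effort of selecting these maximizers is not studied here. If some optimal regime has singular information, Theorem 1 still applies, but attainability is not asserted.
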